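\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,tikz}
\newcommand{\ci}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\Forced}{\textnormal{\textsc{Forced}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}

\title{Forced Gaussian Dependences beyond Covariance Trees:\\
$\forall\R$-completeness for Two Variables against a Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A covariance graph records which pairs of coordinates of a random vector are marginally dependent. We say that a graph \emph{forces} the dependence of $\bX_A$ and $\bX_B$ given $\bX_C$ if this dependence is present in every nonsingular Gaussian distribution with exactly that covariance graph. Malouche and Rajaratnam proved that Gaussian distributions are faithful to covariance trees, so on a tree the forced dependences are found by looking for a path. We study how far from trees an exact and efficient criterion can reach. Deciding whether a dependence is forced is complete for the universal theory of the reals, and in particular coNP-hard, already for $|A|=2$, with the sizes of $B$ and $C$ unrestricted. For any fixed $\theta\in(0,1)$, this holds for connected $n$-vertex graphs of maximum degree three and girth at least $n^{1-\theta}$ that have at most $n^\theta$ more edges than a tree. The problem is also coNP-hard when the treewidth is at most a certain constant. It is polynomial if $|A|=1$ or the maximum degree is two. For a tree with $r$ additional edges it can be solved in time $2^{O(r\log r)}+n^{O(1)}$ and, under the exponential time hypothesis, not in time $2^{o(r)}n^{O(1)}$. The lower bounds come from a construction in which positive definiteness carries out arithmetic on ratios of regression coefficients.
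\end{abstract}

\section{Introduction}

A graphical model lets one draw conclusions about a distribution from a graph, without knowing any parameter values. This paper concerns the covariance graph models of \citet{CW} and \citet{Kau}. Let $\bX=(X_v,\,v\in V)'$ be a Gaussian vector with covariance matrix $\Sigma=(\sigma_{uv})$. All Gaussian distributions in this paper are nonsingular. The \emph{covariance graph} $G=(V,E)$ of $\bX$ is given by
\[
uv\in E\iff \sigma_{uv}\neq0\qquad(u\ne v).
\]
For pairwise disjoint $A,B,C\subseteq V$, the global Markov property states that
\begin{equation}\label{markov}
\text{no path joins $A$ to $B$ inside $A\cup B\cup C$}\;\Longrightarrow\;\bX_A\ci\bX_B\mid\bX_C .
\end{equation}
The distribution is \emph{faithful} if the converse of (\ref{markov}) always holds. \citet{MR} proved that every Gaussian distribution whose covariance graph is a forest is faithful. This is the counterpart of a theorem of \citet{BGM} on concentration graphs. They closed by asking what happens for other classes of graphs.

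Taken literally, their theorem stops at forests. Any other graph has a chordless cycle, and the two arcs between two of its vertices can be made to cancel. The theorem has, however, a consequence that makes sense for every graph: on a forest, one can tell exactly which dependences are guaranteed. This leads to the following problem.

\begin{quote}
\Forced. Given $G$ and pairwise disjoint $A,B,C\subseteq V$, are $\bX_A$ and $\bX_B$ dependent given $\bX_C$ in every Gaussian distribution with covariance graph $G$?
\end{quote}

The closest earlier work is that of \citet{Pena}. He showed that the answer is yes whenever some $a\in A$ and $b\in B$ are joined by exactly one path inside $\{a,b\}\cup C$. He also proved that this criterion finds every dependence derivable by nine inference rules. In another direction, \citet{MRR} used duality to carry the tree theorem to some non-Gaussian distributions. \citet{Boege} proved that the general inference problem for Gaussian conditional independence is complete for $\forall\R$, the class of the universal theory of the reals. In that problem the premises are arbitrary lists of statements and need not come from a graph. \citet{DHHM} studied the consequences of adding one independence to a directed Gaussian graphical model. We know of no published hardness result for \Forced.

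We prove that \Forced\ is $\forall\R$-complete, even when $A$ consists of two variables and $G$ is a graph of maximum degree three with few cycles, all of them very long (Theorem~\ref{main}). Thus one query to a graph that is locally a tree is as hard as the whole inference problem. The problem is also coNP-hard on graphs of treewidth at most a certain constant. Unless $\mathrm{NP}=\mathrm{coNP}$, it follows that on neither class can the forced dependences be characterized by the existence of a path, a subgraph, or any other certificate that can be checked in polynomial time. The numbers two and three are the smallest possible unless $\mathrm P=\mathrm{NP}$. We also nearly determine how many edges can be added to a tree on $n$ vertices. There is a polynomial algorithm for $O(\log n/\log\log n)$ additional edges. Under the exponential time hypothesis there is none for $(\log n)^{1+\theta}$ additional edges, for any $\theta>0$.

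These bounds follow from a universality theorem (Theorem~\ref{univ}). Boege's proof encodes arithmetic by incidences in the projective plane. When $|A|=2$ the regression coefficients are points of a projective \emph{line}, where incidence is just equality, so a different mechanism is needed. We obtain the arithmetic from positive definiteness, by reading $\Sigma$ as an electrical network with some negative resistances. This was suggested by work in rigidity theory. There \citet{CCGNT} show that the existence of a positive semidefinite stress of maximal rank for a framework on the line depends on more than the order of its points.

Section 2 collects terminology on graphs and complexity. Section 3 restates \Forced\ in matrix terms and treats the tractable cases. Section 4 contains the main results, and Section 5 concludes.

\section{Graph theory and complexity preliminaries}

Graphs are finite, simple and undirected, and $G_U$ is the subgraph induced by $U$. The \emph{girth} is the length of a shortest cycle. The \emph{cycle rank} $r$ is $|E|-|V|$ plus the number of components, so a connected graph is a tree with $r$ additional edges. A symmetric matrix \emph{has graph $G$} if its nonzero off-diagonal entries are exactly at the edges of $G$. The \emph{Laplacian} of a set $F$ of edges is the matrix of the form $\sum_{uv\in F}(y_u-y_v)^2$.

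\begin{definition}
A \emph{path decomposition} of $G$ is a sequence of vertex sets, called bags, such that each vertex lies in a nonempty run of consecutive bags and each edge lies in some bag.
\end{definition}

All we need to know about treewidth is that it is less than the size of the largest bag in any path decomposition.

\begin{definition}
The class $\exists\R$ consists of the problems that reduce in polynomial time to the solvability over $\R$ of a system of integer polynomial equations and inequalities. The class $\forall\R$ consists of their complements. It contains coNP.
\end{definition}

We use the following known results.

\begin{theorem}[\citealp{SS,Mat}]\label{strict}
It is $\exists\R$-complete to decide whether a system $p_1>0,\dots,p_m>0$ has a real solution, where the $p_i$ are integer polynomials written as sums of monomials. The degrees may be bounded by an absolute constant.
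\end{theorem}

The instances produced in the proofs of Propositions 3.2 and 3.5 of \citet{Mat} have bounded degree, which gives the last sentence.

\begin{theorem}[\citealp{Ren}]\label{renegar}
Consider $s$ polynomial equations and inequalities of degree at most $d$ (where $d\ge2$) in $k$ real unknowns, with integer coefficients of at most $\ell$ bits. Their solvability can be decided in time $\ell^{O(1)}(sd)^{O(k)}$.
\end{theorem}

The \emph{exponential time hypothesis} (ETH) implies that 3-SAT with $m$ clauses cannot be decided in time $2^{o(m)}$ \citep{IPZ}. We use it only in this form.

\section{Gaussian covariance graphs and forced dependences}

\subsection{Witnesses}

\begin{definition}
A \emph{witness} for $(G,A,B,C)$ is a positive definite matrix $\Sigma$ with graph $G$ such that
\begin{equation}\label{schur}
\Sigma_{BA}-\Sigma_{BC}\Sigma_{CC}^{-1}\Sigma_{CA}=0 .
\end{equation}
\end{definition}

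The left side of (\ref{schur}) is the conditional covariance of $\bX_B$ and $\bX_A$ given $\bX_C$. So the dependence is forced if and only if there is no witness.

Any symmetric matrix with $\Sigma_{CC}$ positive definite becomes positive definite when its diagonal entries outside $C$ are made large, and this does not affect (\ref{schur}). Hence the existence of a witness does not depend on the vertices outside $A\cup B\cup C$, nor on the edges inside $A$ or inside $B$. \emph{From now on $V=A\cup B\cup C$.} Then (\ref{schur}) is equivalent to $K_{AB}=0$, where $K=(k_{uv})=\Sigma^{-1}$.

To each vertex $v$ we attach a row vector $x_v\in\R^A$. These vectors are the rows of
\begin{equation}\label{defx}
x_A=I,\qquad x_B=0,\qquad x_C=-\Sigma_{CC}^{-1}\Sigma_{CA}.
\end{equation}
For $v\in C$, the vector $-x_v$ lists the coefficients of $X_v$ in the regressions of the variables $X_a$, $a\in A$, on $\bX_C$.

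\begin{lemma}\label{eqs}
The vectors of a witness satisfy
\begin{equation}\label{E}
\sum_{w\in V}\sigma_{vw}x_w=0\qquad\text{for every }v\in B\cup C .
\end{equation}
Conversely, let $\Sigma$ be symmetric with graph $G$, and let $\Sigma_{CC}$ be positive definite. If some vectors with $x_A=I$ and $x_B=0$ satisfy (\ref{E}), then increasing the diagonal of $\Sigma$ on $A\cup B$ gives a witness with these vectors.
\end{lemma}

\begin{proof}
Given $x_A=I$ and $x_B=0$, the equations at the vertices of $C$ are equivalent to the formula for $x_C$ in (\ref{defx}). Those at the vertices of $B$ are then equivalent to (\ref{schur}).
\end{proof}

\begin{lemma}\label{subdiv}
Let $s\in C$ have degree at most one, or have exactly two neighbours $u,v$, which are not adjacent. Let $G'$ be obtained by deleting $s$ and, in the second case, adding the edge $uv$. Then $(G,A,B,C)$ has a witness if and only if $(G',A,B,C\setminus\{s\})$ has one.
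\end{lemma}

\begin{proof}
If $\Sigma$ is positive definite with graph $G$, then the Schur complement of $\sigma_{ss}$ is positive definite with graph $G'$. Its inverse is $K$ with row and column $s$ deleted, so the block $K_{AB}$ is unchanged. Moreover, every positive definite $\widetilde\Sigma$ with graph $G'$ arises in this way. Indeed, take $\Sigma=(\widetilde\Sigma\oplus0)+yy'$, where $y$ is $e_s$, $e_s+e_u$ or $e_s+e_u-\widetilde\sigma_{uv}e_v$ according as the set of neighbours of $s$ is $\emptyset$, $\{u\}$ or $\{u,v\}$. Here the $e_w$ are the coordinate vectors.
\end{proof}

In particular, edges can be subdivided by new vertices of $C$ without changing the answer.

\subsection{Tractable cases}

The next proposition is included to show that the restrictions in the main theorem are tight or nearly so. We claim no novelty for the argument in part (i). It is the positive semidefinite zero forcing of \citet{Bar}, and the sets it uses are connected forts in the sense of \citet{FH}.

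\begin{proposition}\label{easy}
On graphs with $n$ vertices, \Forced\ can be decided
\begin{itemize}
\item[i.] in polynomial time if $|A|=1$;
\item[ii.] in time $2^{O(r\log r)}+n^{O(1)}$ if the cycle rank is at most $r$, where $r\geq 2$;
\item[iii.] in polynomial time if the maximum degree is at most two.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Let $A=\{a\}$. Call $S$ \emph{admissible} if $a\in S\subseteq\{a\}\cup C$, the graph $G_S$ is connected, and no vertex outside $S$ has exactly one neighbour in $S$.

For a witness, the support of $x$ is admissible. Indeed, a component $U$ of the support that missed $a$ would give $\Sigma_{UU}x_U=0$, and the condition on neighbours follows from (\ref{E}). Conversely, let $S$ be admissible, and let $x$ be its indicator. Take $\Sigma_{SS}$ to be the Laplacian of $G_S$. For each $v\notin S$, give the edges from $v$ to $S$ nonzero weights with sum zero. Give all other edges weight one, and make the diagonal outside $S$ large. The block on $S\setminus\{a\}$ is positive definite, hence so is $\Sigma_{CC}$, and Lemma~\ref{eqs} gives a witness.

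To search for an admissible set, start from $S=\{a\}\cup C$. Repeatedly replace $S$ by the component of $a$ in $G_S$, and delete any vertex that is the only neighbour in $S$ of some vertex outside $S$. Every admissible set stays inside $S$. So either $a$ is deleted and there is none, or the process stops at one.

(ii) Apply the following rules, and their versions with $A$ and $B$ exchanged, for as long as possible. Always use the first rule that applies.
\begin{enumerate}
\item Delete edges inside $A$, and delete isolated vertices.
\item If $a\in A$ has no neighbour in $C$, answer yes. Indeed, $a$ then has a neighbour $b\in B$, and entry $(b,a)$ of the left side of (\ref{schur}) is $\sigma_{ba}\ne0$.
\item If the only neighbour of $a\in A$ is $v\in C$, move $v$ to $A$. This does not change the witnesses, since $\Sigma K=I$ gives $\sigma_{aa}k_{ab}+\sigma_{av}k_{vb}=0$ for $b\in B$.
\item Remove a vertex of $C$ by Lemma~\ref{subdiv}.
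\end{enumerate}
Each step decreases $|V|+|E|+|C|$ and does not increase the cycle rank. At the end all degrees are at least two, each vertex of $A\cup B$ has a neighbour in $C$, and each vertex of $C$ of degree two lies in a triangle.

There is then no path of five vertices of degree two. Otherwise one of its three middle vertices would lie in $C$, and the triangle at that vertex would be a whole component. So components that are cycles have at most four vertices. In the other components, there are at most $2r$ vertices of degree at least three, and they are linked by at most $3r$ chains, each with at most four inner vertices. Thus $O(r)$ vertices and edges remain.

A witness is now described by $O(r)$ unknowns. The conditions are that the edge entries have positive squares, the leading principal minors are positive, and the cofactors indexed by $A\times B$ vanish. These are $O(r^2)$ polynomials of degree $O(r)$, and they can be written out in time $r^{O(r)}$. Apply Theorem~\ref{renegar}.

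(iii) The matrix $\Sigma$ is block diagonal, so the components of $G$ can be treated separately. Each has cycle rank at most one, and (ii) applies.
\end{proof}

\section{Forced dependences beyond trees}

Throughout this section $A=\{a_1,a_2\}$. We write $x_v=(f_v,g_v)$ and, when $f_v\ne0$, we call $t_v=g_v/f_v$ the \emph{slope} of $v$. For $v\in C$ it is the ratio of the coefficients of $X_v$ in the regressions of $X_{a_2}$ and $X_{a_1}$ on $\bX_C$. We state the two main results first. Their proofs come after some lemmas and an example.

\begin{theorem}\label{main}
Fix $\theta\in(0,1)$. Restrict \Forced\ to instances in which $|A|=2$, $V=A\cup B\cup C$, and $G$ is connected with maximum degree three. Let $n=|V|$, and let $r$ be the cycle rank.
\begin{itemize}
\item[i.] The problem is $\forall\R$-complete, even if $G$ is bipartite, has girth at least $n^{1-\theta}$, and has $r\le n^\theta$.
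\item[ii.] There is an absolute constant $\kappa$ such that the problem is coNP-hard on graphs of treewidth at most $\kappa$.
\item[iii.] Under ETH, it cannot be decided in time $2^{o(r)}n^{O(1)}$, nor in polynomial time on graphs with $r\le(\log_2n)^{1+\theta}$.
\end{itemize}
\end{theorem}

The \emph{length} of a system of polynomial inequalities is its number of symbols. Coefficients are written in binary, powers are written as products, and a variable counts as one symbol.

\begin{theorem}\label{univ}
Let $\mathcal S=\{y\in(0,\infty)^k:\ p_1(y)>0,\dots,p_m(y)>0\}$ be given by a system of length $\ell$ with integer coefficients. One can construct in polynomial time a connected graph $G$ of maximum degree three with $O(k+\ell)$ vertices, a partition $V=A\cup B\cup C$ with $|A|=2$, and vertices $u_0,\dots,u_k\in C$ with the following property. In every witness the slopes $t_{u_i}$ are defined and nonzero, and
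\[
\left\{\left(\frac{t_{u_1}}{t_{u_0}},\dots,\frac{t_{u_k}}{t_{u_0}}\right):\ \Sigma\text{ is a witness for }(G,A,B,C)\right\}=\mathcal S .
\]
In particular, the dependence is forced if and only if $\mathcal S$ is empty.
\end{theorem}

Trees enter the proof through the following result.

\begin{lemma}[{\citealp[Lemma 5(ii)]{MR}}]\label{tree}
If the graph of a positive definite matrix is a tree, then its inverse has no zero entry.
\end{lemma}

For an edge $uv$ define the \emph{conductance} $c_{uv}$ and the \emph{current} $J_{uv}=-J_{vu}$ by
\begin{equation}\label{cJ}
c_{uv}=-\sigma_{uv}f_uf_v,\qquad J_{uv}=-\sigma_{uv}(f_ug_v-g_uf_v).
\end{equation}
An edge carries no current exactly when the vectors at its ends are linearly dependent. Edges that meet $B$ have zero conductance and zero current. The next two lemmas are standard. For the substitution in (\ref{energy}) see \citet{Fie}, and for networks with one negative resistance see \citet{ZB}.

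\begin{lemma}\label{network}
Let $\Sigma$ be symmetric with graph $G$, and let (\ref{E}) hold. Then
\begin{align}
J_{uv}&=c_{uv}(t_v-t_u)&&\text{if }f_uf_v\ne0,\label{ohm}\\
\textstyle\sum_{v:\,uv\in E}J_{uv}&=0&&\text{if }u\in C,\label{kirch}\\
(fh)'\Sigma(fh)&=\textstyle\sum_{uv\in E}c_{uv}(h_u-h_v)^2&&\text{if $h\in\R^V$ vanishes outside }C,\label{energy}
\end{align}
where $fh$ is the entrywise product.
\end{lemma}

\begin{proof}
Formula (\ref{ohm}) is immediate. The sum in (\ref{kirch}) equals $g_u(\Sigma f)_u-f_u(\Sigma g)_u=0$. For $u\in C$, the equation $f_u(\Sigma f)_u=0$ reads $\sigma_{uu}f_u^2=\sum_{v:\,uv\in E}c_{uv}$. Substituting this in the left side of (\ref{energy}) gives the right side.
\end{proof}

\begin{lemma}\label{cycle}
Let $c_0,\dots,c_{m-1}>0>c_m$, where $m\geq1$. The form $\sum_{i=0}^mc_id_i^2$ is positive definite on $\{d:\sum_id_i=0\}$ if and only if $\sum_{i=0}^m1/c_i<0$.
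\end{lemma}

\begin{proof}
The form is positive when $d\neq0$ and $d_m=0$. Put $R=\sum_{i<m}1/c_i$. For fixed $d_m\ne0$, the minimum of the form is $d_m^2(1/R+c_m)$, by the Cauchy--Schwarz inequality. This is positive exactly when $R<-1/c_m$.
\end{proof}

A first consequence of positive definiteness is that slopes are ordered along paths.

\begin{lemma}\label{order}
Let $\Sigma$ be a witness and let $w_0,w_1,\dots,w_{k+1}$ be a path, with $k\geq1$. Let $T\subseteq C$ induce a tree that contains $w_1,\dots,w_k$. Suppose that the edges from $T$ to $(A\cup C)\setminus T$ are exactly $w_1w_0$ and $w_kw_{k+1}$. Suppose also that $x_{w_0}$ is a nonzero multiple of $(1,0)$ and $x_{w_{k+1}}$ is a nonzero multiple of $(0,1)$. Then $t_{w_1},\dots,t_{w_k}$ are defined and have the same sign, and
\[
0<|t_{w_1}|<\dots<|t_{w_k}| .
\]
\end{lemma}

\begin{proof}
By (\ref{E}), the vectors $f_T$ and $g_T$ are nonzero multiples of columns $w_1$ and $w_k$ of $\Sigma_{TT}^{-1}$. By Lemma~\ref{tree} they have no zero entry. In particular $J:=J_{w_kw_{k+1}}\neq0$.

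Let $T_1=T$. For $1<i\le k$, let $T_i$ be the component containing $w_i$ after the edge $w_{i-1}w_i$ is deleted from $G_T$. Summing (\ref{kirch}) over $T_i$ gives $J_{w_{i-1}w_i}=J$. Since $f_{w_{k+1}}=0$, every edge leaving $T_i$ other than $w_{i-1}w_i$ has conductance zero. So (\ref{energy}), with $h$ the indicator of $T_i$, gives $c_{w_{i-1}w_i}>0$. By (\ref{ohm}), each increment $t_{w_i}-t_{w_{i-1}}$ has the sign of $J$. Finally, $t_{w_0}=0$.
\end{proof}

The following example shows how this forces dependences that the single-path criterion does not detect.

\begin{example}
In Figure~\ref{fig}, let $A=\{a_1,a_2\}$, $B=\{b_1,b_2\}$ and $C=\{1,2,3,4\}$. Each pair $a\in A$, $b\in B$ is joined by two paths inside $\{a,b\}\cup C$, so the criterion of \citet{Pena} does not apply.

Suppose that there is a witness. Lemma~\ref{order} gives $|t_1|<|t_2|$ and $|t_3|<|t_4|$. Equation (\ref{E}) at $b_1$ gives $t_1=t_4$, and at $b_2$ it gives $t_2=t_3$. These relations are contradictory, so the dependence is forced. Yet neither $X_{a_1}$ nor $X_{a_2}$ alone is forced to depend on $\bX_B$ given $\bX_C$. Indeed, once the other vertex of $A$ is removed, $\{a_j\}\cup C$ is admissible in the sense of the proof of Proposition~\ref{easy}(i).
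\end{example}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[every node/.style={circle,draw,minimum size=18pt,inner sep=0pt}]
\node (a1) at (0,0) {$a_1$}; \node (a2) at (7,0) {$a_2$};
\node (c1) at (1.5,1.2) {$1$}; \node (c2) at (5.5,1.2) {$2$};
\node (c3) at (1.5,-1.2) {$3$}; \node (c4) at (5.5,-1.2) {$4$};
\node[fill=black!15] (b1) at (2.7,0.48) {$b_1$};
\node[fill=black!15] (b2) at (4.3,0.48) {$b_2$};
\draw (a1)--(c1)--(c2)--(a2)--(c4)--(c3)--(a1);
\draw (c1)--(b1)--(c4); \draw (c2)--(b2)--(c3);
\end{tikzpicture}
\caption{A dependence forced by the order of slopes.}\label{fig}
\end{figure}

To pass from order to arithmetic we shall compare \emph{differences} of slopes.

\begin{definition}
Let $\tau_0,\dots,\tau_N$ be positive unknowns. A \emph{direct comparison} is a condition
\begin{equation}\label{comp}
0<\delta-\gamma<\alpha-\beta ,
\end{equation}
where each of $\alpha,\beta,\delta$ is one of the $\tau_i$, and $\gamma$ is one of the $\tau_i$ or the constant $0$. Repetitions are allowed. A \emph{reciprocal comparison} is the same with the $1/\tau_i$ in place of the $\tau_i$.
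\end{definition}

The next lemma obtains multiplication from addition and inversion. The device is used by \citet{AAM} for equations, and we adapt it to strict inequalities.

\begin{lemma}\label{arith}
For $\mathcal S$ as in Theorem~\ref{univ}, one can construct in polynomial time a system of $O(k+\ell)$ comparisons in $O(k+\ell)$ unknowns such that $(\tau_1/\tau_0,\dots,\tau_k/\tau_0)$ ranges exactly over $\mathcal S$ as $\tau$ ranges over the positive solutions. Each inequality $p_j>0$ is translated separately, into a number of comparisons linear in its length. These use only $\tau_0$, the variables of $p_j$, and auxiliary unknowns that occur nowhere else.
\end{lemma}

\begin{proof}
Comparisons are invariant under scaling of $\tau$, so we may put $\tau_0=1$. All unknowns below are positive. Call a relation \emph{expressible} if it is the projection of the solution set of a system of comparisons.

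The relation $y+z<w$ is the comparison $0<z-0<w-y$. The relation $y<w$ holds if and only if $y+z<w$ for some $z$. Further,
\[
w<y+z\iff\text{there are $w',s$ with } w<w'\text{ and }0<w'-y<z-s .
\]
For the forward direction, take $\max(w,y)<w'<y+z$ and $s$ small. In the same way, reciprocal comparisons express $1/y+1/z<1/w$ and $1/w<1/y+1/z$.

Call a positive, continuous, coordinatewise nondecreasing function $\phi$ \emph{good} if both $w<\phi$ and $w>\phi$ are expressible. The unknowns, the constant $1$ and addition are good. Compositions of good functions are good. Indeed, $w<\phi(\psi_1,\psi_2,\dots)$ holds if and only if $w<\phi(s_1,s_2,\dots)$ for some $s_i<\psi_i$, and likewise with all inequalities reversed. An inequality $\phi<\psi$ between good functions is expressible, since it says that $\phi<w<\psi$ for some $w$.

Let $q(y)=y^2+y$, so that $1/q(y)=1/y-1/(y+1)$. Then
\begin{align*}
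w>q(y)&\iff\text{there is $z<y+1$ with }1/w+1/z<1/y,\\
w<q(y)&\iff\text{there is $z>y+1$ with }1/w+1/z>1/y .
\end{align*}
So $q$ is good. Next, $w<yz$ is equivalent to $w+w+q(y)+q(z)<q(y+z)$, and likewise with both inequalities reversed. So multiplication is good.

Finally, move the negative terms of $p_j>0$ to the other side, and add $1$ to both sides. Write the coefficients by Horner's rule in base $1+1$. Both sides become formulas in $+$, $\times$, $1$ and the unknowns, of length linear in that of $p_j$. Each operation costs a bounded number of comparisons and new unknowns.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{univ}]
Take the system of comparisons in $\tau_0,\dots,\tau_N$ given by Lemma~\ref{arith}.

\medskip\noindent\textbf{Step 1: the graph.}
We start with disjoint \emph{pieces}. Some of their vertices are marked as \emph{tied} or \emph{anchored} to another vertex. The edges that implement these marks are added afterwards.
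\begin{itemize}
\item The \emph{spine} is a path $a_1,s_1,s_2,a_2$.
\item For each unknown $\tau_i$ there is a \emph{pentagon}, a cycle $o_1,w_1,u_i,w_2,o_2$ of five new vertices. For $j=1,2$, the vertex $o_j$ is anchored to $a_j$, and $w_j$ is tied to $s_j$.
\item For each direct comparison (\ref{comp}) there is a \emph{loop}. It consists of a cycle $v_0,v_1,\dots,v_9$, a vertex $z$ adjacent to $v_3$ and $v_4$, and a vertex $z'$ adjacent to $v_7$ and $v_8$. The vertex $v_0$ is anchored to $a_1$, and $z,z'$ are anchored to $a_2$. The ties are
\[
\begin{array}{c|ccccc}
\text{vertex}&v_1&v_2&v_5&v_6&v_9\\\hline
\text{tied to}&s_1&u(\beta)&u(\gamma)&u(\delta)&u(\alpha)
\end{array}
\]
where $u(\tau_i)=u_i$ and $u(0)=a_1$.
\item For each reciprocal comparison there is the same loop with $a_1$ and $a_2$ exchanged and $s_2$ in place of $s_1$. Here $u(1/\tau_i)=u_i$ and $u(0)=a_2$.
\end{itemize}
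The pieces are connected as follows.
\begin{itemize}
\item \emph{Rails.} If $p$ vertices are anchored to $a_j$, add a path $a_j=\rho_0,\rho_1,\dots,\rho_{2p+1}$. For $1\le i\le p$, join $\rho_{2i}$ to the $i$th anchored vertex by an \emph{anchor edge}. Mark $\rho_1,\rho_3,\dots,\rho_{2p+1}$ as tied to $a_j$.
\item \emph{Tails.} The \emph{sources} are $a_1,a_2,s_1,s_2,u_0,\dots,u_N$. If $p$ vertices are tied to a source, hang from that source a path of $p$ new vertices, its \emph{tail}. Give the $i$th vertex of the tail and the $i$th tied vertex a new common neighbour of degree two.
\end{itemize}
The anchored and tied vertices may be numbered in any order. Let $B$ be the set of the common neighbours just added, and let $C=V\setminus(A\cup B)$.

Each $a_j$ meets the spine, one rail and one tail. Every other vertex has at most two edges in its own path or cycle and at most one further edge. (For $z$ and $z'$ the cycle is the triangle, and the further edge is the anchor edge.) So $G$ has maximum degree three. It is connected and has $O(k+\ell)$ vertices.

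\medskip\noindent\textbf{Step 2: a witness gives a solution.}
Let $\Sigma$ be a witness.

\emph{Tails and ties.} Let $T$ be the tail of a source $u$, with first vertex $w$. Apart from $u$, all neighbours of $T$ outside $T$ are in $B$. So (\ref{E}) gives $x_T=-\sigma_{wu}\Sigma_{TT}^{-1}e_w\,x_u$. By Lemma~\ref{tree}, each vector on $T$ is $x_u$ times a nonzero scalar. By (\ref{E}) at the vertices of $B$, the same holds for each vertex tied to $u$. The edge $uw$ carries no current.

\emph{Rails.} On the rail of $a_j$, the vectors at $\rho_0$ and at all $\rho_{2i+1}$ lie in $\R x_{a_j}$. The equations at $\rho_1,\rho_3,\dots$ show in turn that the vectors at $\rho_2,\rho_4,\dots$ do too. The equation at $\rho_{2i}$ then shows the same for the $i$th anchored vertex. So anchor edges carry no current. We do not yet know that anchored vertices have nonzero vectors.

\emph{The spine.} Apply Lemma~\ref{order} to the spine, with $T$ consisting of $s_1$, $s_2$ and their tails. Replacing $X_{a_2}$ by $-X_{a_2}$ negates all slopes and preserves their ratios. So we may assume that
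\[
0<\lambda:=t_{s_1}<\Lambda:=t_{s_2}.
\]

\emph{Pentagons.} No current leaves a pentagon, so by (\ref{kirch}) the same current passes through all five of its edges. The vectors $x_{w_1}$ and $x_{w_2}$ have slopes $\lambda$ and $\Lambda$, and so are independent. If the current were zero, $x_{u_i}$ would be a multiple of both, hence zero. The vectors on the tail of $u_i$ would then vanish, and (\ref{E}) at $u_i$ would make $x_{w_1}$ and $x_{w_2}$ dependent. So the current is nonzero, and therefore $x_{o_1}$ and $x_{o_2}$ are nonzero. Apply Lemma~\ref{order} to the path $o_1,w_1,u_i,w_2,o_2$, with $T$ consisting of its inner vertices and the tail of $u_i$. This gives
\[
\lambda<\tau_i:=t_{u_i}<\Lambda .
\]

\emph{Loops.} Consider the loop of a direct comparison. Read indices modulo $10$, and put $c_i=c_{v_iv_{i+1}}$. The vertices $v_1,v_2,v_5,v_6,v_9$ have slopes $\lambda,\beta,\gamma,\delta,\alpha$. No current leaves the loop. Use (\ref{kirch}) at these five vertices and at $v_0$, and sum it over each of the triangles $\{v_3,v_4,z\}$ and $\{v_7,v_8,z'\}$. It follows that $J_{v_iv_{i+1}}$ has the same value $J$ for all $i\ne3,7$.

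Since $\beta>\lambda$, the edge $v_1v_2$ shows that $J\ne0$. Hence $x_{v_0}\ne0$, and $v_0$ has slope $0$. Now (\ref{ohm}) gives
\begin{equation}\label{four}
J=c_0\lambda=c_1(\beta-\lambda)=c_5(\delta-\gamma)=-c_9\alpha .
\end{equation}

Let $h$ be supported on $\{v_1,\dots,v_9\}$, and put $d_i=h_{v_{i+1}}-h_{v_i}$. Every $d\in\R^{10}$ with sum zero arises in this way. Every edge at $v_1,\dots,v_9$ that is not on the ten-cycle ends in $B\cup\{z,z'\}$, where $f=0$. So (\ref{energy}) becomes
\begin{equation}\label{loopform}
(fh)'\Sigma(fh)=\sum_{i=0}^9c_id_i^2 .
\end{equation}
The left side is nonnegative, so $c_i+c_j\ge0$ for all $i\ne j$. By (\ref{four}), both $c_0$ and $c_1$ have the sign of $J$. Hence $J>0$ and $c_9<0$, and therefore $c_i\geq-c_9>0$ for all $i<9$.

In particular $f$ vanishes at none of the $v_i$, so (\ref{loopform}) is positive whenever $d\neq0$. Lemma~\ref{cycle} and (\ref{four}) now yield
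\[
\beta+(\delta-\gamma)-\alpha=J\Big(\frac1{c_0}+\frac1{c_1}+\frac1{c_5}+\frac1{c_9}\Big)<J\sum_{i=0}^9\frac1{c_i}<0 .
\]
Also $\delta-\gamma=J/c_5>0$. This is (\ref{comp}).

For a reciprocal comparison, exchange the roles of $f$ and $g$ in all definitions. The slope of $u_i$ becomes $1/\tau_i$, and that of $s_2$ becomes $1/\Lambda$. Since $0<1/\Lambda<1/\tau_i$, the same argument applies. So $\tau$ solves the system, and the vector of ratios lies in $\mathcal S$.

\medskip\noindent\textbf{Step 3: a solution gives a witness.}
Let $\tau$ be a positive solution. Choose $0<\lambda<\min_i\tau_i$ and $\Lambda>\max_i\tau_i$. We first prescribe vectors and currents on the pieces.

On the spine take the vectors $(1,0),(1,\lambda),(1,\Lambda),(0,1)$. On the $i$th pentagon take $(1,0),(1,\lambda),(1,\tau_i),(1,\Lambda),(0,1)$. Send a unit current along the spine and around each pentagon, in the order listed.

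On the loop of a direct comparison take $x_z=x_{z'}=(0,1)$ and $x_{v_i}=(1,t_{v_i})$, where
\[
(t_{v_0},\dots,t_{v_9})=(0,\ \lambda,\ \beta,\ \beta+\eta,\ \gamma-\eta,\ \gamma,\ \delta,\ \delta+\eta,\ \alpha-\eta,\ \alpha)
\]
and $\eta>0$ is small. Put $J_{v_iv_{i+1}}=1$ for $i\ne3,7$. For $i=3,7$ put $J_{v_iv_{i+1}}=(t_{v_{i+1}}-t_{v_i})/\eta$, and send the remainder $1-J_{v_iv_{i+1}}$ from $v_i$ to $v_{i+1}$ through $z$ or $z'$, respectively. The two slope differences involved are $\gamma-\beta-2\eta$ and $\alpha-\delta-2\eta$. For all small $\eta$, neither equals $0$ or $\eta$. Reciprocal loops are treated in the same way, with the roles of $f$ and $g$ exchanged and $1/\Lambda$ in place of $\lambda$.

Every edge $uv$ of a piece now has a nonzero current and independent vectors at its ends. So (\ref{cJ}) determines a nonzero entry $\sigma^0_{uv}$. At each vertex $u\notin A$ of a piece the currents balance. This says that $\sum_{v\ne u}\sigma^0_{uv}x_v$ is a multiple of the nonzero vector $x_u$, and we write it as $-\sigma^0_{uu}x_u$. Let all other entries of the symmetric matrix $\Sigma^0$ be zero. Then $\Sigma^0$ is block diagonal over the pieces and satisfies (\ref{E}).

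\emph{Claim.} Each block of $\Sigma^0$ is positive definite on the vectors $y$ of its piece that vanish on $A$ and on the anchored vertices.

By symmetry we may ignore reciprocal loops. Then $f=1$ on the support of $y$, so (\ref{energy}) for $\Sigma^0$ gives $y'\Sigma^0y=\sum c_{uv}(y_u-y_v)^2$. In the spine and the pentagons, the edges at $a_2$ or $o_2$ have conductance zero. The other edges have positive conductance by (\ref{ohm}), and they form a path starting at $a_1$ or $o_1$, where $y=0$. This proves the claim for these pieces. In a loop, the edges at $z$ and $z'$ have conductance zero, and
\[
(1/c_0,\dots,1/c_9)=(\lambda,\ \beta-\lambda,\ \eta,\ \eta,\ \eta,\ \delta-\gamma,\ \eta,\ \eta,\ \eta,\ -\alpha).
\]
Only the last entry is negative. The sum is $\beta+\delta-\gamma-\alpha+6\eta$, which is negative for small $\eta$ by (\ref{comp}). Since $y_{v_0}=0$, Lemma~\ref{cycle} completes the proof of the claim.

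Give each rail vertex the vector of its $a_j$, and each tail vertex the vector of its source. Let $\Delta$ be the Laplacian of all edges of $G_{A\cup C}$ that are not in pieces. These are the rail edges, the anchor edges and the tail edges, including those at the sources. They join vertices with equal vectors, so $\Sigma^0+M\Delta$ satisfies (\ref{E}) for every $M$.

Suppose that $y\ne0$ is supported on $C$ and $y'\Delta y=0$. Then $y$ vanishes on the rails and the anchored vertices, and on each tail it equals its value at the source. So $y$ is nonzero on some piece, and $y'\Sigma^0y>0$ by the claim. Since $\Delta$ is positive semidefinite, compactness of the unit sphere shows that $(\Sigma^0+M\Delta)_{CC}$ is positive definite for all large $M>0$.

Finally, the two neighbours $v,w$ of each $b\in B$ carry proportional nonzero vectors. Choose nonzero $\sigma_{bv},\sigma_{bw}$ with $\sigma_{bv}x_v+\sigma_{bw}x_w=0$. As $x_b=0$, the other equations are unaffected. The resulting symmetric matrix has graph exactly $G$. Lemma~\ref{eqs} turns it into a witness with $t_{u_i}=\tau_i$ for all $i$.
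\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
(i) A witness exists if and only if there are square matrices $\Sigma,K,Q$ such that $\Sigma=QQ'$, $\Sigma K=I$, $K_{AB}=0$, and $\Sigma$ has graph $G$. So \Forced\ is in $\forall\R$.

For hardness, take a system of bounded degree as in Theorem~\ref{strict}. Replace each unknown by a difference of two positive unknowns and expand. This increases the length by at most a constant factor. Theorem~\ref{univ} gives an instance in which the dependence is forced exactly when the system has no solution.

Let this graph have $m$ edges. It is connected and has a cycle, so it has at most $m$ vertices. Put $p=2m^{\lceil1/\theta\rceil}$, and replace each edge by a path of length $p$ whose inner vertices are in $C$. By Lemma~\ref{subdiv} the answer does not change. The new graph is bipartite, and $p\le n\le mp$. Hence $r\le m\le n^\theta$, and the girth is at least $p\ge n/m\ge n^{1-\theta}$.

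(ii) Given positive integers $m_0,\dots,m_k$ in binary, it is NP-complete to decide whether $\sum_{i=1}^km_i\xi_i=m_0$ for some $\xi\in\{1,2\}^k$. This is the subset sum problem with a shifted target. Consider the program of additions that computes each $m_iy_i$ in turn by doubling and adding, adds it to a running total, and finally computes $m_0$ from $1$ in the same way. Let $\nu$ be the number of additions, which is linear in the input size. Write down the following strict inequalities in positive unknowns, in the order of the program.
\begin{itemize}
\item At the start, write $\eta_0<1$ and $2\eta_{j+1}<\eta_j$ for $0\le j<2\nu+3$. Put $\eta=\eta_{2\nu+3}$.
\item When $y_i$ is first needed, write $|(y_i-1)(y_i-2)|<\eta$.
\item For an addition $w:=w'+w''$, take a new unknown $w$ and write $|w-w'-w''|<\eta$.
\item At the end, write $|w-w'|<\eta$ for the two final results $w,w'$.
\end{itemize}
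Each condition on an absolute value stands for two polynomial inequalities.

A solution $\xi$ gives a solution of this system, by exact computation. Conversely, in any solution of the system, each $y_i$ is within $2\eta$ of some $\xi_i\in\{1,2\}$. By induction, the result of the $j$th addition is within $2\cdot3^j\eta$ of its exact value at $\xi$. So
\[
\Big|\sum_{i=1}^k m_i\xi_i-m_0\Big|<5\cdot3^\nu\eta<5\cdot3^\nu\,2^{-2\nu-3}<1 ,
\]
and the integer on the left is zero. Theorem~\ref{univ} therefore gives coNP-hardness. It remains to bound the treewidth.

Each inequality above has bounded length. At any place in the list, only a bounded number of unknowns occur both before and after that place. By the last two sentences of Lemma~\ref{arith}, the same holds for the resulting list of comparisons. Order the pieces accordingly, with the spine first and each pentagon just before the first loop that uses its unknown.

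Enlarge each piece to a \emph{group} as follows. Put the vertex $\rho_1$ of each rail with the spine, and put $\rho_{2i},\rho_{2i+1}$ with the $i$th anchored vertex of that rail. Put each vertex of $B$, and its neighbour in a tail, with the corresponding tied vertex. The groups have bounded size. In Step 1, number the anchored and tied vertices in the order of their groups.

Then all edges between groups lie on rails or tails, and each rail or tail runs forward through the groups. A gap between consecutive groups can be crossed only by the two rails, the tails of $a_1,a_2,s_1,s_2$, and the tails of the boundedly many unknowns in use there. Each of these crosses it at most once. Let the $i$th bag consist of the $i$th group and all earlier vertices with a neighbour in that group or a later one. These bags form a path decomposition, and their size is bounded by an absolute constant.

(iii) Take a 3-SAT formula with $m$ clauses, in which every variable occurs. Introduce a positive unknown $y_l$ for each literal $l$. Impose $y_ly_{\neg l}<1$ for each variable, and $y_{l_1}+y_{l_2}+y_{l_3}>3$ for each clause $l_1\vee l_2\vee l_3$. In a solution, the literals with $y_l>1$ are consistent and meet every clause. Conversely, a satisfying assignment gives a solution with $y_l=4$ for true literals and $y_l=1/5$ for false ones.

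The system has length $O(m)$, so Theorem~\ref{univ} gives a graph with $n=O(m)$ and $r=O(m)$. An algorithm with running time $2^{o(r)}n^{O(1)}$ would thus contradict ETH. For the second assertion, subdivide one edge until $r\le(\log_2n)^{1+\theta}$. The resulting graph has $n=2^{o(m)}$ vertices, so a polynomial algorithm would again contradict ETH.
\end{proof}

The construction also gives a conclusion that needs no assumption from complexity theory. A dependence can be guaranteed as soon as one correlation exceeds a doubly exponentially small threshold, and still not be forced.

\begin{corollary}\label{tiny}
For each $k\geq1$ there is an instance with $|A|=2$, on a graph of maximum degree three with $O(k)$ vertices and a distinguished edge $s_1s_2$, such that witnesses exist and all of them satisfy
\[
0<|\operatorname{corr}(X_{s_1},X_{s_2})|<2^{-2^k}.
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{univ} to the solvable system $y_1>4$, $y_{i+1}>y_i^2$ for $1\le i\le k$. In Step 2 all the $\tau_i$ lie between $\lambda$ and $\Lambda$. So every witness has $\Lambda/\lambda>y_{k+1}>4^{2^k}$.

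Let $\omega_j\in(0,\sigma_{s_js_j}]$ be the conditional variance of $X_{s_j}$ given the variables of its tail. Eliminating the tails from (\ref{E}) at $s_1$ and $s_2$ gives $\omega_1g_{s_1}=-\sigma_{s_1s_2}g_{s_2}$ and $\omega_2f_{s_2}=-\sigma_{s_1s_2}f_{s_1}$. Hence
\[
\frac{\lambda}{\Lambda}=\frac{\sigma_{s_1s_2}^2}{\omega_1\omega_2}\ge\operatorname{corr}(X_{s_1},X_{s_2})^2 .\qedhere
\]
\end{proof}

\begin{remark}
Theorem~\ref{main} carries over to concentration graphs. A witness is a positive definite matrix with graph $G$ whose inverse vanishes on $A\times B$. Read as a precision matrix, it defines a Gaussian distribution with concentration graph $G$ in which $\bX_A\ci\bX_B$. So the same bounds hold for deciding whether a concentration graph forces two variables to be \emph{marginally} dependent on a given set of variables.
\end{remark}

\section{Conclusion}

On a covariance tree, paths describe exactly the dependences that all Gaussian distributions share. An exact polynomial-time criterion still exists after $O(\log n/\log\log n)$ edges are added. Under ETH it no longer exists after $(\log n)^{1+\theta}$ edges are added. With $n^\theta$ additional edges the problem is $\forall\R$-complete, even for two variables against a set in a graph of maximum degree three and large girth. Unless $\mathrm P=\mathrm{NP}$, bounded treewidth cannot in general replace the assumption that the graph is a tree.

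Several questions remain. Our construction uses a large set $B$ and makes no attempt at planarity. It therefore does not settle the case in which both $|A|$ and $|B|$ are bounded, nor the case of planar graphs. We have not determined the smallest treewidth at which the problem is hard. A factor $\log r$ also separates the exponents in Proposition~\ref{easy}(ii) and Theorem~\ref{main}(iii).

\end{document}
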